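# Width linear in depth suffices to train deep tanh networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratio of depth $L$ to width $m$ is widely believed to control how far a trained network departs from its infinite-width limit. Existing convergence proofs for deep non-linear networks, however, require a width that is a high power or an exponential of $L$. We close this gap for tanh and similar activations under Gaussian fan-in initialization. If the output is scaled to have constant variance, then width linear in $L$ suffices for gradient descent on all layers to reach zero loss, at a rate independent of depth and width. For a general output multiplier $\alpha\ge1$, training stays in the kernel regime once $m\gg L+L^2/\alpha^2$. This condition is sharp: at widths of that order, the hidden features can move by a constant fraction of their norm. The proof shows that the law of the iterates has a controlled density with respect to the initialization, so that curvature estimates at a random point remain valid during training.

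## 1 Introduction

The speed of gradient descent on a least-squares problem is governed by the Gauss-Newton (GN) matrix, whose non-zero spectrum is that of the empirical neural tangent kernel (NTK). At fixed depth and infinite width, this kernel is deterministic and does not change during training (Jacot et al., 2018). For a network of finite size, the basic question is how much width this description needs as the depth grows.

There is a well-known prediction. Hanin and Nica (2020) showed that the fluctuations of the NTK of a ReLU network, and its first update, are controlled by $L/m$. They conjectured a *weak feature learning* regime in which $L/m$ is a small constant, training is stable, and the features still move. They also asked what happens for other activations. Roberts et al. (2022) develop a formal perturbation theory, with tanh as a main example, in which $L/m$ is the expansion parameter up to the end of training.

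Rigorous guarantees are far from this prediction. They ask for width $2^{O(L)}$ for smooth activations (Du et al., 2019) and $L^{12}$ for ReLU (Allen-Zhu et al., 2019; Zou and Gu, 2019). These proofs control the Jacobian on a whole ball around the initialization, and so allow a worst-case perturbation in every layer. We instead use the fact that a gradient descent iterate is a random point whose law can be tracked.

**Contributions.** For a class of sigmoidal activations, we prove that plain gradient descent converges and stays in the kernel regime for all time at width $O(L+L^2/\alpha^2)$, with no logarithmic factor in $L$ (Theorem 1). We prove a matching lower bound on the movement of the features (Theorem 2). Together, these results establish the weak feature learning regime for this class. Our main tool, Proposition 1, does not depend on the architecture. It turns one moment bound at initialization into a guarantee for the entire trajectory.

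## 2 Setup and background

**Setting.** We are given unit vectors $x_1,\dots,x_n\in\mathbb R^d$ and labels $y\in[-1,1]^n$. The network has $L$ hidden layers of width $m$:
$$z^1=W^1x,\qquad h^l=\phi(z^l),\qquad z^{l+1}=\frac{W^{l+1}h^l}{\sqrt m},\qquad F(x)=\frac{w^\top h^L}{\sqrt m}.$$
The parameter $\theta=(W^1,\dots,W^L,w)\in\mathbb R^p$ is initialized from $\gamma=\mathcal N(0,I_p)$. We write $F(\theta)\in\mathbb R^n$ for the outputs on the data and $J\in\mathbb R^{n\times p}$ for their Jacobian. The predictor is $f=\alpha F$ with $\alpha>0$. Gradient descent on $\frac12|f-y|^2$ with step size $\eta/\alpha^2$ reads
$$\theta_{t+1}=\theta_t-\eta J(\theta_t)^\top r(\theta_t),\qquad r=F-y/\alpha. \tag{1}$$

**Assumption 1.** The activation $\phi$ is odd and $C^5$, and it is bounded together with its first five derivatives. Moreover $\phi'(0)=1$, $\phi'''(0)=-2\kappa<0$, and $\phi'$ is non-increasing on $[0,\infty)$.

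This covers $\tanh$, $\arctan$ and $\frac{\sqrt\pi}{2}\operatorname{erf}$. For such activations $F(x)$ has variance of order $1/L$. Thus $\alpha=\sqrt L$ is the scaling under which the initial predictions have constant variance.

**Gauss-Newton matrix and NTK.** The Hessian of $\frac12|r|^2$ is $J^\top J+\sum_ar_a\nabla^2F_a$. The first term is the GN matrix, and $K=JJ^\top$ is the NTK. The infinite-width limit of $K$ is $\Theta=\bar Q_L+\bar V_L$. Here $\bar Q_0=(x_a^\top x_b)_{ab}$, $\bar V_0=0$ and, with $z\sim\mathcal N(0,\bar Q_l)$,
$$\bar Q_{l+1}=\mathbb E\,\phi(z)\phi(z)^\top,\qquad \bar V_{l+1}=\mathbb E[\phi'(z)\phi'(z)^\top]\circ(\bar Q_l+\bar V_l).$$

The inputs enter our bounds only through $n$ and the one-layer quantity $\lambda=\lambda_{\min}(\bar Q_1)\le1$, which we assume positive. This holds whenever no two inputs are parallel. Indeed, taking finite differences in a linear relation between the functions $v\mapsto\phi(v^\top x_a)$ would show that $\phi$ is a polynomial.

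**Notation.** Constants $c,C>0$ depend only on $\phi$ and may change between lines. We write $|\cdot|$ for the Euclidean norm and $\|X\|_{L^j}=(\mathbb E|X|^j)^{1/j}$. Moments of functions of $\theta$ are taken under $\gamma$. A subscript $t$ denotes evaluation at $\theta_t$. Throughout,
$$Y^2=1+L/\alpha^2,\qquad q=\min\{m/L,\sqrt{mL}\}.$$
In particular, $q=m/L$ whenever $m\le L^3$.

## 3 Related work

**Width requirements for convergence.** For smooth activations, Liu et al. (2020) explain the constancy of the NTK by the small operator norm of $\nabla^2F$, with constants exponential in depth. Banerjee et al. (2023) obtain polynomial constants by reducing the initialization variance. For ReLU, recent comparisons with kernel dynamics still involve high powers of $L$ (Zhou et al., 2026). Width nearly linear in depth is known for linear networks (Du and Hu, 2019), where it is essentially necessary (Hu et al., 2020), and for networks with frozen activation patterns (Noy et al., 2021). The role of the output multiplier was identified by Chizat et al. (2019).

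**Joint limits of depth and width.** Hanin and Nica (2020) and Seleznova and Kutyniok (2022) analyze the NTK at initialization and after one step. Matveev et al. (2026) study the joint scaling for convolutional networks. Hanin (2024) computes finite-width corrections at initialization, order by order in $1/m$, for activations that include tanh.

**Tracking the law of the weights.** The change of variables that we use goes back to Ramer (1974) and, for flows, to Cruzeiro (1983). Clerico et al. (2025) follow the density of gradient descent iterates to obtain PAC-Bayes bounds. Harel et al. (2025) compare the trained and initial laws of Langevin dynamics through a second law of thermodynamics, and Tsipory et al. (2026) use such a law to prove global convergence. Our Lemma 4 is a variant of the Gaussian Lusin-Lipschitz estimates of Ambrosio et al. (2018) and Shaposhnikov (2021). It relies on the rotation argument of Maurey and Pisier (Pisier, 1986).

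## 4 Theoretical characterisation of training

**Theorem 1.** *Let $\delta\in(0,\frac12)$ and $k=Cn^4\lambda^{-4}Y^2\log(n/\delta)$. Assume that*
$$m\ge\max\{kL,\;k^2/L\},\qquad 0<\eta\le1/(\lambda k),$$
*and put $\varepsilon=\sqrt{k/q}\le1$. With probability at least $1-\delta$, the following hold for all $t\ge0$.*

*(a) Convergence: $|f_t-y|\le(1-c\eta\lambda)^t|f_0-y|$.*

*(b) Kernel regime: $\|J_t-J_0\|_F\le\varepsilon\lambda$, $\|K_t-\Theta\|_{\rm op}\le\varepsilon\lambda$, and*
$$|f_t-y-(I-\eta\Theta)^t(f_0-y)|\le\varepsilon|f_0-y|.$$

*(c) Features: $|h_t^L(x_a)-h_0^L(x_a)|\le\varepsilon|h_0^L(x_a)|$ for every $a$.*

**Remark 1 (Dependence on depth).** For $\alpha\ge1$ we have $Y^2\le2L$, so it suffices that
$$m\ge\operatorname{poly}(n,1/\lambda,\log(1/\delta))\cdot(L+L^2/\alpha^2).$$
For $\alpha=\sqrt L$, the width is linear in $L$ and the convergence rate depends on neither $L$ nor $m$.

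### 4.1 Conditioning and curvature at initialization

We first check that depth does not degrade the limiting kernel.

**Lemma 1.** *For all $l\ge1$, the diagonal entries of $\bar Q_l$ equal $\tau_l=\frac1{2\kappa l}+O(l^{-2}\log(l+1))$, the entries of $\bar V_l$ are bounded by $C$, and $\bar Q_l+\bar V_l\succeq c\lambda I$.*

The proof adds up one lower bound per layer, as Du and Hu (2019) and Zhao et al. (2024) do for linear networks.

To study finite width, let $\xi\sim\gamma$ be independent of $\theta$. We use dots for derivatives at $s=0$ along the circle $\theta\cos s+\xi\sin s$. Thus
$$\dot F=J\xi,\qquad \ddot F=\nabla^2F[\xi,\xi]-J\theta.$$
With $\langle u,v\rangle=u^\top v/m$, define
$$Q_l^{ab}=\langle h^l(x_a),h^l(x_b)\rangle,\qquad V_l^{ab}=\langle\dot h^l(x_a),\dot h^l(x_b)\rangle.$$
The vectors $(h^l,\dot h^l,\ddot h^l)$ form a Markov chain in $l$, so no backward pass needs to be analyzed.

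**Lemma 2.** *Let $u\ge1$ and $m\ge CuL$. With probability at least $1-Cn^2e^{-u}$, all entries of $K_0-\Theta$, $l(Q_l-\bar Q_l)$ and $V_l-\bar V_l$, for $1\le l\le L$, are at most $C\sqrt{uL/m}$ in absolute value.*

**Lemma 3.** *Let $m\ge C$ and $2\le j\le q$. For all $a$ and $1\le l\le L$,*
$$\|Q_l^{aa}\|_{L^j}\le C/l,\qquad \|V_l^{aa}\|_{L^j}\le C,\qquad \|\ddot F_a\|_{L^j}\le C\sqrt{Lj}.$$

The last bound is the crucial one. The $L^j$ norm of a Gaussian quadratic form is at least of order $j$ times its operator norm. Growth like $\sqrt j$ up to order $q$ therefore forces $\|\nabla^2F_a\|_{\rm op}\lesssim\sqrt{L/q}$, outside a set of Gaussian measure $e^{-q}$. It remains to show that training is not drawn into this set.

### 4.2 From initialization to the trajectory

**Warm-up: gradient flow.** Let $\rho_t$ be the density of $\theta_t$ with respect to $\gamma$ under gradient flow. Liouville's formula gives
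$$\frac{d}{dt}\log\rho_t(\theta_t)=\operatorname{tr}K+r^\top\mathbb E_\xi\ddot F .$$
The number of parameters does not appear. The first term is the trace of the GN matrix, and the second is controlled by Lemma 3. Although the density grows exponentially in time, it changes $L^q$ norms only through its $q$-th root. For large $q$, the decay of the residual outweighs this growth.

**The general case.** The next result makes this argument rigorous for discrete steps. We join the iterates by segments and write $\int U\,|d\theta|$ for the integral of $U$ along the resulting path.

**Proposition 1.** *Let $F:\mathbb R^p\to\mathbb R^n$ be any $C^2$ map. Let $B,\Lambda\ge1\ge\mu>0$, $R>0$ and $q\ge2$ be arbitrary. Suppose that*
$$\Big(\sum_a\|\ddot F_a\|_{L^j}^2\Big)^{1/2}\le B\sqrt j\qquad\text{for }2\le j\le q,$$
*and that, for a sufficiently large absolute constant $C_0$,*
$$C_0\Big(\frac\Lambda\mu+\frac{\Lambda^2B^2R^2}{\mu^4}\Big)\le k\le q,\qquad 0<\eta\le\frac1{\mu k}.$$
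*Run (1) from $\theta_0\sim\gamma$, and let $\mathcal I=\{K_0\succeq\mu I,\ \operatorname{tr}K_0\le\Lambda,\ |r_0|\le R\}$. There is an event $\mathcal E\subseteq\mathcal I$ with $\mathbb P(\mathcal I\setminus\mathcal E)\le3e^{-k}$ on which $|r_{t+1}|\le(1-\eta\mu/2)|r_t|$ for all $t$, and*
$$\|J-J_0\|_F\le\omega:=\frac{C\sqrt\Lambda\,BR}{\mu\sqrt q}$$
*along the whole path. Moreover, every Borel function $U\ge0$ satisfies*
$$\Big\|\mathbf 1_{\mathcal E}\int U\,|d\theta|\Big\|_{L^q}\le\frac{C\sqrt\Lambda\,R}{\mu}\|U\|_{L^q}. \tag{2}$$

*Proof sketch.* A gradient step need not be injective, so the change of variables does not apply directly. We show that it is injective on the set where a suitable maximal function is small. This bounds the density of the next iterate, which is therefore likely to lie in such a set again. The full proofs of this proposition and of Theorem 1 are in Appendix C. ∎

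## 5 Sharpness and weak feature learning

The dependence on depth in Theorem 1(c) cannot be improved, even for a single sample.

**Theorem 2.** *Let $n=1$, $y=1$, $L\ge C$, $CLY^2\le m\le L^3$ and $0<\eta\le c/Y^2$. Each of the following events has probability at least $c$.*

*(a) $|K_0-\Theta|\ge c\sqrt{L/m}$.*

*(b) Gradient descent converges to a point $\theta_\infty$ of zero loss, and*
$$|h^L_\infty-h^L_0|\ge c\,Y\sqrt{L/m}\;|h^L_0|.$$

*Proof sketch.* To leading order, the features move by $-r_0\Gamma w/(K_0\sqrt m)$, where $\Gamma=\nabla h^L(\nabla h^L)^\top$. The overlap between two independent tangent vectors gains variance of order $1/m$ in each layer, and this gives $\|\Gamma\|_F^2\gtrsim mL$. See Appendix D. ∎

**Remark 2 (The proportional regime).** Take $\alpha=\sqrt L$ and let $L,m\to\infty$ with $L/m$ tending to a small constant $\nu>0$. By Theorem 1, training converges at a rate that is uniform along the sequence. By Theorem 2, the kernel remains random, and with probability bounded below the features move by a relative amount of order $\sqrt\nu$. This is the behaviour that Hanin and Nica conjectured, here for the activations of Assumption 1.

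## 6 Discussion and conclusion

**Summary.** For deep sigmoidal networks with Gaussian weights, we showed that **a)** width linear in depth suffices for global convergence when the output is normalized, **b)** the departure from the kernel regime over the whole of training is controlled by $(L+L^2/\alpha^2)/m$ when $m\le L^3$, and **c)** this quantity also gives the true size of the squared relative feature movement.

**Limitations and future work.** Theorem 2 concerns the kernel regime, and does not say that narrower networks fail to converge. We have not optimized the powers of $n$ and $\lambda$. Our networks have no biases. ReLU, the original setting of the conjecture of Hanin and Nica, is not covered because Proposition 1 needs two derivatives. Applying the proposition to other smooth architectures requires an analogue of Lemma 3 and a conditioning bound at initialization.

## Appendix A. Standard probabilistic tools

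**(F1) Operator norms from moments.** For $j\ge2$, a standard Gaussian variable has $L^j$ norm at least $\sqrt j/2$. Condition on the components of independent standard Gaussian vectors along maximizing directions, and apply Jensen's inequality. For a matrix $D$ and an $i$-linear form $T$, this gives
$$\tfrac{\sqrt j}2\|D\|_{\rm op}\le\|D\xi\|_{L^j},\qquad \big(\tfrac{\sqrt j}2\big)^i\|T\|_{\rm op}\le\|T[\xi_1,\dots,\xi_i]\|_{L^j}.$$

**(F2) Martingale bound.** Suppose that, given the past, $\nu_l$ is an average of $m$ independent centered variables with sub-exponential norm at most $C$. For deterministic $|b_l|\le1$, put $M^*=\max_l|\sum_{i<l}b_i\nu_i|$. The Bernstein and Doob inequalities give
$$\mathbb Ee^{sM^*}\le8\exp\Big(Cs^2\sum_lb_l^2/m\Big),\qquad 0\le s\le cm.$$

**(F3) Gaussian calculus.** Let $(v,z)$ be centered and jointly Gaussian, and let $g$ be $C^2$ with bounded derivatives. Then $\mathbb E\,vg(z)=\sum_a\operatorname{Cov}(v,z_a)\,\mathbb E\,\partial_ag(z)$. Along a segment of covariance matrices with direction $\Delta$, the derivative of $\mathbb Eg(z)$ is $\frac12\sum_{ab}\Delta_{ab}\,\mathbb E\,\partial_a\partial_bg(z)$.

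**(F4) Maximal ergodic inequality.** For a measure-preserving flow $T_u$, a function $\Xi\ge0$ and $j\ge2$,
$$\Big\|\sup_{s>0}\frac1s\int_0^s\Xi\circ T_u\,du\Big\|_{L^j}\le2\|\Xi\|_{L^j}.$$

## Appendix B. Proofs at initialization

Assumption 1 implies $0\le\phi'\le1$, $\phi\phi''\le0$, $|\phi''(z)|\le C\min(|z|,1)$ and $\phi'(z)=1-\kappa z^2+O(z^4)$. For $z\sim\mathcal N(0,\tau)$, put $A(\tau)=\mathbb E\phi(z)^2$ and $\chi(\tau)=\mathbb E\phi'(z)^2$. Taylor expansion near zero and compactness give, for $0<\tau\le\max(1,\|\phi\|_\infty^2)$,
$$c\tau\le A(\tau)\le\frac\tau{1+c\tau},\qquad \chi(\tau)(\tau+V)\le\frac{\tau+V}{1+c\tau}\le\max(V,1/c)\quad(V\ge0). \tag{3}$$

Let $\tilde W$ be the block of $\xi$ corresponding to $W=W^{l+1}$. Then
$$\sqrt m\,\dot z^{l+1}=W\dot h^l+\tilde Wh^l,\qquad \sqrt m\,\ddot z^{l+1}=W(\ddot h^l-h^l)+2\tilde W\dot h^l,$$
$$\dot h=\phi'(z)\dot z,\qquad \ddot h=\phi'(z)\ddot z+\phi''(z)\dot z^2. \tag{4}$$
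Given the first $l$ layers of $(\theta,\xi)$, the $m$ coordinates of $(z,\dot z,\ddot z)^{l+1}$ are therefore i.i.d. centered Gaussian vectors, jointly over the inputs. The output $(F,\dot F,\ddot F)$ is one such coordinate with $l=L$. The first layer fits this description with $h^0=x$, $\dot h^0=\ddot h^0=0$ and no normalization by $m$.

### B.1 Proof of Lemma 1

By (3), $\tau_l\le C/l$ and the diagonal of the positive semidefinite matrix $\bar V_l$ is bounded. Since $A(\tau)=\tau-2\kappa\tau^2+O(\tau^3)$, we have $1/\tau_{l+1}=1/\tau_l+2\kappa+O(\tau_l)$. Summing gives the asymptotics of $\tau_l$.

Let $z\sim\mathcal N(0,\bar Q_l)$ and $b_l=\mathbb E\phi'(z_a)>0$. By (F3), $\phi(z)-b_lz$ is uncorrelated with $z$, so $\bar Q_{l+1}\succeq b_l^2\bar Q_l$. Also $\mathbb E\phi'(z)\phi'(z)^\top\succeq b_l^2\mathbf 1\mathbf 1^\top$, so the Schur product theorem gives $\bar V_{l+1}\succeq b_l^2(\bar Q_l+\bar V_l)$. By induction,
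$$\bar Q_l+\bar V_l\succeq l\Big(\prod_{i=1}^{l-1}b_i^2\Big)\bar Q_1.$$
Finally $b_i^2=1-1/i+O(i^{-2}\log(i+1))$, so the product is at least $c/l$. ∎

### B.2 Proof of Lemma 2

Put $S_l^{ab}=\langle h^l(x_a),\dot h^l(x_b)\rangle$. Given layer $l$, a coordinate of the next layer has $\operatorname{Cov}(z)=Q_l$, $\operatorname{Cov}(z,\dot z)=S_l$ and $\operatorname{Cov}(\dot z)=Q_l+V_l$. Write $\phi_a=\phi(z_a)$. By (F3), the conditional means of $Q_{l+1}^{ab}$, $S_{l+1}^{ab}$ and $V_{l+1}^{ab}$ are, respectively,
$$\mathbb E\phi_a\phi_b,\qquad S_l^{ab}\,\mathbb E\phi_a'\phi_b'+S_l^{bb}\,\mathbb E\phi_a\phi_b'',\qquad (Q_l+V_l)^{ab}\,\mathbb E\phi_a'\phi_b'+O\big(\max_{a',b'}|S_l^{a'b'}|^2\big). \tag{5}$$

Consider five types of normalized errors, in this order:
$$l(Q_l-\bar Q_l)^{aa},\quad l(Q_l-\bar Q_l)^{ab},\quad \sqrt l\,S_l^{aa},\quad \sqrt l\,S_l^{ab},\quad (V_l-\bar V_l)^{ab}.$$
Let $l_*$ be the first layer at which one of them exceeds a small constant $c_1$ in absolute value. For $l<l_*$ and any covariance on the segment between $Q_l$ and $\bar Q_l$, all variances lie within $c_1/l$ of $\tau_l$. Hence $\mathbb E\phi_a\phi_b''=O(1/l)$. Moreover, for $l$ above a constant $l_0$,
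$$1-C/l\le\mathbb E\phi_a'\phi_b'\le1-0.9/l.$$

Subtract the limiting recursions from (5), using the second part of (F3) and, for the diagonal types, $\mathbb E\phi_a\phi_a''\le0$. Each normalized error $e_l$ then satisfies $e_1=\nu_0$ and
$$e_{l+1}=(1+a_l/l)e_l+d_l/l+\nu_l,\qquad 1\le l<l_*.$$
Here $|a_l|\le C$, and $a_l\le1/8$ for $l\ge l_0$. The term $|d_l|$ is at most $C$ times the largest error of an earlier type at layer $l$. The noise $\nu_l$ is as in (F2), because $|\phi(z)|\le|z|$ and $|\phi'|\le1$. We set $\nu_l=0$ for $l\ge l_*$.

Let $M_l=\sum_{i<l}(i+1)^{-1/4}\nu_i$. By (F2), with probability at least $1-Cn^2e^{-u}$, all these martingales are bounded by $\zeta=CL^{1/4}\sqrt{u/m}$.

We show by induction on the type that $|e_l|\le C\zeta l^{1/4}$ for $l\le\min(l_*,L)$. Assume this for the earlier types and put $v_l=l^{-1/4}e_l-M_l$. Then $v_1=0$ and
$$v_{l+1}=\Big(\frac l{l+1}\Big)^{1/4}\Big(1+\frac{a_l}l\Big)v_l+O(\zeta/l).$$
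The coefficient of $v_l$ is bounded. After increasing $l_0$, it lies in $[0,1-\frac1{10l}]$ for $l\ge l_0$. Thus $|v_l|\le C\zeta$, which completes the induction. All errors are therefore at most $C\sqrt{uL/m}\le c_1$, and so $l_*>L$.

It remains to treat $K_0$. Fix $v\in\mathbb R^n$, let $h_v=\sum_av_ah^L(x_a)$, and let $D$ be the Jacobian of $h_v$ in the hidden weights. With $\xi_{\rm hid}$ the corresponding part of $\xi$,
$$m\,v^\top K_0v=|h_v|^2+|D^\top w|^2,\qquad m\,v^\top(Q_L+V_L)v=|h_v|^2+|D\xi_{\rm hid}|^2.$$
These have the same law, since $DD^\top$ and $D^\top D$ have the same non-zero spectrum. Apply the bound just proved to each pair of inputs, take $v$ to be the sum and the difference of the two coordinate vectors, and polarize. ∎

### B.3 Proof of Lemma 3

Fix one input and write $|v|_m^2=\langle v,v\rangle$. By (4), the conditional variances of the coordinates of $(z,\dot z,\ddot z)^{l+1}$ are
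$$Q_l,\qquad Q_l+V_l,\qquad \sigma_l^2:=|\ddot h^l-h^l|_m^2+4V_l,$$
with $Q_0=\sigma_0=1$ and $V_0=0$. In particular $\|\ddot F\|_{L^j}\le\sqrt j\,\|\sigma_L\|_{L^j}$.

Write $\dot z$ as a multiple of $z$ plus an independent Gaussian. As $\phi'(z)^2$ is non-increasing in $|z|$, Chebyshev's association inequality gives $\mathbb E\phi'(z)^2\dot z^2\le\chi(Q_l)(Q_l+V_l)$. Using (3) and $1+\nu\le e^\nu$, we obtain
$$Q_{l+1}\le\frac{Q_l}{1+cQ_l}e^{\nu_l},\qquad V_{l+1}\le\max(V_l,1/c)\,e^{\nu_l'},\qquad |\ddot z^{l+1}|_m^2\le\sigma_l^2e^{\nu_l''},$$
where the three noise sequences are as in (F2). Let $Z$ be the largest absolute partial sum of any of them. Since $j\le m/L$ and $j\le q\le m^{2/3}$, (F2) gives $\|e^{4Z}\|_{L^{2j}}\le C$. Iterating the first two inequalities yields
$$Q_l\le Ce^{2Z}/(l+1),\qquad V_l\le Ce^{2Z}.$$
This proves the first two claims.

Put $X_l=|\phi''(z^{l+1})(\dot z^{l+1})^2|_m$. By (4),
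$$\sigma_{l+1}^2\le\big(e^{\nu_l''/2}\sigma_l+X_l+\sqrt{Q_{l+1}}\big)^2+4V_{l+1}.$$
Iterating with the triangle inequality gives
$$\sigma_L\le e^Z\Big(1+\sum_{l<L}\big(X_l+\sqrt{Q_{l+1}}\big)+2\Big(\sum_{l<L}V_{l+1}\Big)^{1/2}\Big). \tag{6}$$

To bound $X_l$, write $z^{l+1}=\sqrt{Q_l}\,g_l$ and $\dot z^{l+1}=\sqrt{Q_l+V_l}\,g_l'$. Each of the sequences $(g_l)$ and $(g_l')$ consists of i.i.d. standard Gaussian vectors. Define
$$\psi_l(s)=|s|\min\Big(\frac{|s|}{\sqrt{l+1}},1\Big)^{1/2},\qquad T_l(g)=\Big(\frac1m\sum_{i=1}^m\psi_l(g^{(i)})^4\Big)^{1/4}.$$
By monotonicity, $\min(|s|/\sqrt{l+1},1)\,s'^2\le\psi_l(s)^2+\psi_l(s')^2$. Therefore
$$X_l\le Ce^{3Z}\big(T_l(g_l)^2+T_l(g_l')^2\big).$$

The function $T_l$ is $\frac32m^{-1/4}$-Lipschitz, and $\mathbb ET_l^4\le15/(l+1)$. By Gaussian concentration,
$$T_l(g_l)^2\le C(l+1)^{-1/2}+Cm^{-1/2}E_l,$$
where the $E_l\ge0$ are independent and $\mathbb Ee^{E_l}\le2$. Since $m\ge L$ and $j\le\sqrt{mL}$,
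$$\Big\|\sum_{l<L}T_l(g_l)^2\Big\|_{L^{2j}}\le C\sqrt L+\frac{C(L+j)}{\sqrt m}\le C\sqrt L.$$
The same bound holds for $(g_l')$. Cauchy-Schwarz in (6) now gives $\|\sigma_L\|_{L^j}\le C\sqrt L$. ∎

## Appendix C. Proofs along the trajectory

### C.1 Curvature and a maximal function

We work under the hypotheses of Proposition 1. Let $\xi'\sim\gamma$ be independent of $(\theta,\xi)$. Polarization gives
$$2\nabla^2F_a[\xi,\xi']=\ddot F_a\big(\theta,\tfrac{\xi+\xi'}{\sqrt2}\big)-\ddot F_a\big(\theta,\tfrac{\xi-\xi'}{\sqrt2}\big),$$
and hence
$$\|\nabla^2F_a[\xi,\xi']\|_{L^j}\le\|\ddot F_a\|_{L^j}. \tag{7}$$
Define
$$H=\Big(\sum_a\|\nabla^2F_a\|_{\rm op}^2\Big)^{1/2},\qquad \Xi(\theta,\xi)=|\ddot F|+\Big(\sum_a|\nabla^2F_a\,\xi|^2\Big)^{1/2}.$$
By (7) and (F1), $\|H\|_{L^q}\le4B/\sqrt q$ and $\|\Xi\|_{L^k}\le2B\sqrt k$.

Let $\Xi^*$ be the maximal function of $\Xi$ under the rotations
$$(\theta,\xi)\mapsto(\theta\cos s+\xi\sin s,\ -\theta\sin s+\xi\cos s),$$
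and put $G(\theta)=(\mathbb E_\xi\,\Xi^{*2})^{1/2}$. By continuity, $\Xi^*\ge\Xi$. Together with (F4), this gives
$$\|G\|_{L^k}\le4B\sqrt k,\qquad |\Delta F-J\theta|\le G,\qquad \sum_a\|\nabla^2F_a\|_F^2\le G^2, \tag{8}$$
where $\Delta$ is the Laplacian in $\theta$.

**Lemma 4.** *Let $|\theta-\theta'|=\rho$, and let primes denote values at $\theta'$. Then*
$$\|J-J'\|_F\le2\rho(G+G'),\qquad |F-F'|\le\rho\|J'\|_F+6\rho^2(G+G').$$

*Proof.* Assume $\rho>0$. Let $e=(\theta-\theta')/\rho$ and $s=\arctan\rho\le\rho$. For every $\xi$,
$$\theta\cos s+\xi\sin s=\theta'\cos s+(\xi+e)\sin s.$$
Expand $J$ to first order and $F$ to second order along the two arcs that meet at this point. With $N(\xi)=\Xi^*(\theta,\xi)+\Xi^*(\theta',\xi+e)$, we get
$$\|J-J'\|_F\le sN(\xi),\qquad |F-F'|\le s|J'e|+s|(J-J')\xi|+s^2N(\xi).$$
Integrate against $\min(\gamma(\xi),\gamma(\xi+e))\,d\xi$. This measure has mass above $1/2$ because $|e|=1$. The integral of $N$ is at most $G+G'$, and that of $|(J-J')\xi|$ is at most $\|J-J'\|_F$. Both bounds follow. ∎

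### C.2 Proof of Proposition 1

Let $\beta=\eta\mu/2$, $R_t=Re^{-\beta t}$ and $v=J^\top r$. The hypotheses imply $\eta\Lambda\le1/40$ and $\eta R^2\le1$. Define
$$\mathcal G_t=\{\theta:\ \|J\|_F\le2\sqrt\Lambda,\ \ |r|\le R_t,\ \ \eta R_tG\le1/20\}.$$
For $s\in[0,1]$, let $T_s(\theta)=\theta-s\eta v(\theta)$ and $\theta_{t+s}=T_s(\theta_t)$.

**Step 1: $T_s$ is injective on $\mathcal G_t$.** Suppose that two points of $\mathcal G_t$ at distance $\rho$ have the same image. Then $\rho\le\eta|v-v'|\le4\eta\sqrt\Lambda R_t$. By Lemma 4,
$$\rho\le\eta R_t\|J-J'\|_F+2\eta\sqrt\Lambda\,|F-F'|\le\rho\Big(\frac15+4\eta\Lambda+\frac{48\eta\Lambda}{10}\Big)\le\frac\rho2 .$$
So $\rho=0$.

**Step 2: change of variables.** Fix $\theta\in\mathcal G_t$ and put $b=4\Lambda+R_tG(\theta)$, so that $\eta b\le1/2$. The matrix $\nabla v=J^\top J+\sum_ar_a\nabla^2F_a$ is symmetric. By (8),
$$\|\nabla v\|_F\le b,\qquad \operatorname{tr}\nabla v-\theta^\top v=\|J\|_F^2+r^\top(\Delta F-J\theta)\le b.$$
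Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\log\frac{\gamma(\theta)}{\gamma(T_s\theta)\det\nabla T_s}\le\eta b+\eta^2b^2+\tfrac12\eta^2|v|^2\le10\eta\Lambda+2\eta R_tG(\theta). \tag{9}$$

Let $\mathcal E_{-1}=\mathcal I$ and
$$\mathcal E_t=\mathcal I\cap\{\theta_i\in\mathcal G_i\text{ for all }i\le t\}\cap\Big\{\sum_{i\le t}\eta R_iG(\theta_i)\le k\Big\}.$$
By Step 1, the $C^1$ map $\theta_0\mapsto\theta_{t+s}$ is injective on $\mathcal E_t$. By the area formula and (9), the image of $\gamma|_{\mathcal E_t}$ has density at most $\exp(10\eta\Lambda(t+1)+2k)$ with respect to $\gamma$. As $10\eta\Lambda/k\le\beta/2$, every Borel $U\ge0$ and every $j\ge k$ satisfy
$$\|U(\theta_{t+s})\mathbf 1_{\mathcal E_t}\|_{L^j}\le e^{3+\beta t/2}\|U\|_{L^j}. \tag{10}$$

On $\mathcal E_t$, the $t$-th segment has length at most $2\eta\sqrt\Lambda R_t$. Also $\sum_te^{-\beta t/2}\le8/(\eta\mu)$. Define
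$$P(U)=\sum_{t\ge0}\mathbf 1_{\mathcal E_t}\,|\theta_{t+1}-\theta_t|\int_0^1U(\theta_{t+s})\,ds.$$
Minkowski's inequality and (10) give
$$\|P(U)\|_{L^q}\le C\sqrt\Lambda\,R\mu^{-1}\|U\|_{L^q}. \tag{11}$$

**Step 3: three unlikely events.** Let $X_t=\eta R_tG(\theta_t)\mathbf 1_{\mathcal E_{t-1}}$ and $x=\eta\mu k\le1$. We have $BR\le\mu\sqrt{k/C_0}$. Hence (8) and (10) give
$$\|X_t\|_{L^k}\le c_0\,x\,e^{-\beta t/2},$$
where $c_0\to0$ as $C_0\to\infty$. In particular $\|\sum_tX_t\|_{L^k}\le8c_0k$. For large $C_0$, Markov's inequality yields
$$\mathbb P\Big(\sum_tX_t>k\Big)\le e^{-k},\qquad \mathbb P\Big(\sup_tX_t>\frac1{20}\Big)\le(20c_0x)^k\sum_te^{-xt/4}\le8(20c_0)^k\le e^{-k}.$$
By (11) and the bound on $\|H\|_{L^q}$, we also have $\mathbb P(P(H)>\omega)\le e^{-q}$.

**Step 4: induction.** Let $\mathcal E$ be the part of $\mathcal I$ on which none of these three events occurs. Then $\mathcal E\subseteq\mathcal E_0$. Suppose that $\mathcal E\subseteq\mathcal E_t$. On $\mathcal E$ we then have $\|J-J_0\|_F\le P(H)\le\omega$ along the path up to $\theta_{t+1}$. The lower bound on $k$ ensures $\omega\le\mu/(6\sqrt\Lambda)$. Moreover,
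$$r_{t+1}=(I-\eta\tilde K_t)r_t,\qquad \tilde K_t=\int_0^1J(\theta_{t+s})J_t^\top ds,\qquad \|\tilde K_t-K_0\|_{\rm op}\le3\sqrt\Lambda\,\omega\le\frac\mu2. \tag{12}$$
Thus $|r_{t+1}|\le(1-\beta)|r_t|\le R_{t+1}$ and $\|J_{t+1}\|_F\le2\sqrt\Lambda$. The two conditions on $G$ at time $t+1$ hold by the definition of $\mathcal E$. Hence $\mathcal E\subseteq\mathcal E_{t+1}$.

This proves the claims on $r_t$ and $J$, and (2) follows from (11). ∎

### C.3 Proof of Theorem 1

Let $u$ be a large constant multiple of $\log(n/\delta)$. Given the hidden weights, $F_a\sim\mathcal N(0,Q_L^{aa})$, so Lemma 3 gives $\|F_a\|_{L^u}\le C\sqrt{u/L}$. Take
$$\mu=c\lambda,\qquad \Lambda=Cn,\qquad B=C\sqrt{nL},\qquad R=CY\sqrt{nu/L}.$$
By Lemmas 1–3, $\mathbb P(\mathcal I)\ge1-\delta/4$ and the moment hypothesis of Proposition 1 holds. The depth cancels in the product $BR=Cn\sqrt u\,Y$. The proposition therefore applies once the constant in $k$ is large, and (a) follows.

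The proposition also gives $\omega\le Cn^{3/2}\sqrt u\,Y/(\lambda\sqrt q)$, while Lemma 2 gives $\|K_0-\Theta\|_{\rm op}\le Cn\sqrt{u/q}$. Fix a small constant $c'$. After enlarging the constant in $k$, each of
$$\omega,\qquad \|K_t-\Theta\|_{\rm op},\qquad \|\tilde K_t-\Theta\|_{\rm op}$$
is at most $c'\varepsilon\lambda$. Since $\|I-\eta\Theta\|_{\rm op}\le1$, (12) implies
$$|r_t-(I-\eta\Theta)^tr_0|\le\eta c'\varepsilon\lambda\sum_i|r_i|\le\varepsilon|r_0|.$$
This proves (b).

For (c), note that $|\nabla h^l\xi|^2=mV_l$. By (F1) and Lemma 3,
$$\big\|\,\|\nabla h^l(x_a)\|_{\rm op}\big\|_{L^q}\le C\sqrt{m/q}. \tag{13}$$
By (2), outside an event of probability $ne^{-q}$, each $h^L(x_a)$ moves by at most $Cn\sqrt u\,Y\lambda^{-1}\sqrt{m/(Lq)}$. Lemmas 1 and 2 give $|h_0^L(x_a)|\ge c\sqrt{m/L}$, and (c) follows. The failure probabilities sum to at most $\delta$. ∎

## Appendix D. Proof of Theorem 2

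Here $q=m/L$ and $\lambda$ is a constant. Let $D$ be the Jacobian of $h^L$ in the hidden weights at initialization, and let $\Gamma=DD^\top$.

**Step 1: the size of $\Gamma$.** Take two independent directions $\xi,\xi'$, and mark quantities computed from $\xi'$ by primes. Put $U_l=\langle\dot h^l,\dot h'^l\rangle$, and recall that $S_l=\langle h^l,\dot h^l\rangle$. Both are conditionally centered Gaussian, with standard deviations at most $\sqrt{V_l/m}\,\|\nabla h^l\|_{\rm op}$ and $\sqrt{Q_l/m}\,\|\nabla h^l\|_{\rm op}$ respectively. By Lemma 3 and (13), for $L/2\le l\le L$,
$$\|U_l\|_{L^4}\le C\sqrt{L/m},\qquad \|S_l\|_{L^4}\le C/\sqrt m,\qquad \|Q_l\|_{L^4}\le C/L. \tag{14}$$

Given layer $l$, the variable $U_{l+1}$ is an average of $m$ independent copies of $\phi'(z)^2\dot z\dot z'$. By (F3), their mean is $\chi(Q_l)U_l+O(|S_lS_l'|)$. We have $\operatorname{Var}(\dot z\dot z')\ge\operatorname{Var}(\dot z)\operatorname{Var}(\dot z')$ and $1-\phi'(z)^2\le Cz^2$. When $Q_l$ is small, their standard deviation is thus at least $\frac12\sqrt{V_lV_l'}$. By Lemmas 1 and 2, it is at least $c$ with probability at least $1/2$.

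Using $1-\chi(Q_l)^2\le CQ_l$, Hölder's inequality and (14), we obtain
$$\mathbb EU_{l+1}^2\ge\mathbb EU_l^2+\frac cm-C\,\mathbb E\big[Q_lU_l^2+|U_lS_lS_l'|\big]\ge\mathbb EU_l^2+\frac cm-C\sqrt{\frac{\mathbb EU_l^2}{mL}} .$$
So $a_l=(m/L)\,\mathbb EU_l^2$ satisfies $a_{l+1}\ge a_l+(c-C\sqrt{a_l})/L$. Below $a_*=(c/2C)^2$, it increases by at least $c/(2L)$ per layer. For large $L$, it cannot fall below $a_*$ once it has reached this value. Hence $a_L\ge c$.

Now $\|\Gamma\|_F^2=m^2\,\mathbb E[U_L^2\mid\theta]$. This variable has mean at least $cmL$ and, by (14), second moment at most $C(mL)^2$. The Paley-Zygmund inequality gives $\|\Gamma\|_F\ge c\sqrt{mL}$ with probability at least $c$.

Condition on the hidden weights. Then $K_0=Q_L+w^\top\Gamma w/m$ has variance $2\|\Gamma\|_F^2/m^2$, and $\mathbb E_w|\Gamma w|^2=\|\Gamma\|_F^2$. Gaussian polynomials of degree two have comparable $L^4$ and $L^2$ norms. A second application of Paley-Zygmund therefore proves (a). It also gives a constant $c_2>0$ such that
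$$\mathbb P\big(|\Gamma w|\ge c\sqrt{mL}\big)\ge c_2. \tag{15}$$

**Step 2: expansion of the features.** Put $\epsilon=Y\sqrt{L/m}$. Fix $\delta$ small compared with $c_2$, and let constants depend on it. By Appendix C.3, with probability at least $1-\delta$ the iterates converge to a zero of $r$, and
$$\eta\sum_t|r_t|+\int|d\theta|\le\frac{CY}{\sqrt L},\qquad |J-J_0|\le C\epsilon\ \text{ along the path},\qquad c\le K_0\le C.$$
Summing (1) shows that $\theta_\infty-\theta_0$ is a multiple of $J_0^\top$, up to an error $O(\epsilon Y/\sqrt L)$. Also $-r_0=J_0(\theta_\infty-\theta_0)+O(\epsilon Y/\sqrt L)$. Therefore
$$\theta_\infty-\theta_0=-\frac{r_0}{K_0}J_0^\top+O(\epsilon Y/\sqrt L). \tag{16}$$

The trilinear form $w^\top\nabla^2h^L[\xi,\xi']$ is the conditional expectation of $\sqrt m\,\nabla^2F[\xi,\xi']$ over the output-layer components of $\xi$ and $\xi'$. Hence (7), Lemma 3 and (F1) with $i=3$ give
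$$\big\|\,\|\nabla^2h^L\|_{\rm op}\big\|_{L^q}\le C\sqrt{mL}/q.$$
By (2), with probability at least $1-e^{-q}$, the Jacobian of $h^L$ changes by at most $CY\sqrt m/q$ in operator norm along the path. By (13), $\|D\|_{\rm op}\le C\sqrt L$ with the same probability. The hidden part of $J_0^\top$ is $D^\top w/\sqrt m$. Combining these facts with (16),
$$h_\infty^L-h_0^L=-\frac{r_0}{K_0}\,\frac{\Gamma w}{\sqrt m}+O(\epsilon Y). \tag{17}$$

Finally, $c/L\le Q_L\le C/L$ with probability at least $1-\delta$. Given the hidden weights, $r_0\sim\mathcal N(-1/\alpha,Q_L)$. So $|r_0|\ge cY/\sqrt L$ outside a further event of probability $\delta$.

All these events and the event in (15) hold together with probability at least $c_2/2$. On their intersection, the leading term of (17) has norm at least $cY$. It dominates the error once $m\ge CLY^2$. Dividing by $|h_0^L|\le C\sqrt{m/L}$ proves (b). ∎
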